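\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\title{When the Low-Fidelity Model Is Wrong:\\
Exponential Convergence of the Bifidelity Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bifidelity method learns an interpolation rule from a cheap model and applies
it to $n$ runs of an expensive one. Its known error estimates are useful only if
the two models are close. We prove that no closeness is needed when the
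low-fidelity model is a well-posed linear equation with one affine parameter. For
the unmodified greedy algorithm, and all $n$ up to the rank of the low-fidelity
model, the Lebesgue constant is polynomial in $n$ and the error is exponentially
small in $n$ for \emph{every} analytic high-fidelity model. That model may be
nonlinear and unrelated to the low-fidelity one. We find the sharp rate, and show
that bifidelity physics-informed Kriging inherits it. Both structural assumptions
are needed. With two parameters, a standard finite element example cannot improve
on the order of the coarse-mesh error. With two parameters or a nonlinear
low-fidelity model, the error can grow exponentially. A sparse-grid variant
restores convergence for any number of affine parameters.
\end{abstract}

\section{Introduction}

The bifidelity method \cite{NGX,ZNX} approximates an expensive parametric model
$u_H$ from a few runs. A pivoted Cholesky factorization of the Gramian of a cheap
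model $u_L$ selects the parameter values and supplies interpolation coefficients.
Applying these coefficients to the high-fidelity runs gives the approximation
$u_B$. Yang, Zhu and Li \cite{YZL} used $u_B$ to generate the ensemble in
physics-informed Kriging (PhIK) \cite{YTT}, and called the result BiPhIK. Their
error bounds are expressed through $\sup_z\|u_H(z)-u_B(z)\|$, which they measure
but do not bound. It was tiny for a heat problem whose low-fidelity mesh had only
$96$ degrees of freedom, and large for the Kuramoto--Sivashinsky equation. This
leaves the basic question: when are coefficients learned from one model valid
for another?

The existing answers are of three kinds: (a) perturbation estimates, which contain
the discrepancy between the models, typically multiplied by a negative power of
the smallest eigenvalue of a Gramian \cite{NGX,KKN,GJL,CGL}; (b) the bound of
Hampton, Fairbanks, Narayan and Doostan \cite{HFND}, which is small when $u_H$ is
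close to a bounded linear image of $u_L$, a property that is tested on
high-fidelity samples; and (c) the theory of greedy algorithms
\cite{BCDDPW,SH,NPU}, which controls the low-fidelity residual and hence covers
exact bounded linear images of $u_L$. Each assumes a relation between the models.
Keshavarzzadeh, Kirby and Narayan \cite[Remark 3.4]{KKN} noticed that the
low-fidelity discretization term in their bound did not dominate in experiments.
They left open whether this was due to their estimate or to their examples.

In this work, we show that the answer depends on the structure of the
low-fidelity model. If it solves $(A_0+zA_1)u_L=b$, then the method converges
exponentially with no relation between the models, and stops only when the rank
of $u_L$ is exhausted (Theorem~\ref{thm:main}). With two parameters, the
low-fidelity discretization term is unavoidable (Theorem~\ref{thm:neg}). For one
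diffusion problem on a coarse mesh of size $h$, the attainable error is
$O(e^{-c/h})$ with one parameter and at least $ch^2$ with two.

The proof has two parts. First, an identity shows that the Cauchy transform of
the error functional has almost all of its $n$ zeros far from the parameter
interval. This turns stability into exponential convergence. Second, we prove
stability by viewing the greedy samples as Leja points of rational functions whose
poles all move at each step. The closest earlier result is the polynomial bound
of Andrievskii and Nazarov \cite{AN} for polynomial Leja points, sharpened by
Pouchol \cite{Pou}. We adapt their idea of switching reference points, and add an
energy estimate to control the moving poles. We also use Rota's renorming
\cite{Rota}, and the rational form of the Galerkin residual that is familiar from
rational Krylov methods \cite{DLZ}.

\section{Methodology}

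We first recall PhIK and the bifidelity algorithm, and then state the results.

\subsection{Kriging and PhIK}

Let $\bm y\in\mathbb R^N$ contain observations at
$\bm x^{(1)},\dots,\bm x^{(N)}\in D$. For a prior mean $\mu$ and covariance $k$,
the Kriging posterior mean and variance are
\begin{equation}\label{eq:krig}
\hat y(\bm x)=\mu(\bm x)+\bm c(\bm x)^\top\mathbf C^{-1}(\bm y-\bm\mu),\qquad
\hat s^2(\bm x)=k(\bm x,\bm x)-\bm c(\bm x)^\top\mathbf C^{-1}\bm c(\bm x),
\end{equation}
where $\mathbf C_{ij}=k(\bm x^{(i)},\bm x^{(j)})$,
$\bm c(\bm x)_i=k(\bm x^{(i)},\bm x)$ and $\bm\mu_i=\mu(\bm x^{(i)})$. In PhIK,
$\mu$ and $k$ are the sample mean and the sample covariance, with divisor $M-1$,
of $M\ge2$ simulations $\{u_H(z):z\in\Gamma\}$. BiPhIK uses
$\{u_B(z):z\in\Gamma\}$ instead. The subscripts $H$ and $B$ distinguish the two.

\subsection{Bifidelity approximation}

\subsubsection{Algorithm}

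Let $I=[-1,1]$, and let $u_L$ map $I$ into a Hilbert space $\mathbb V_L$. For a
finite set $Z\subset I$ put $P_Z(z)=\dist(u_L(z),\spn u_L(Z))$. Given candidates
$\Gamma\subset I$ and $0<\tau\le1$, the algorithm chooses nodes
$z_1,\dots,z_n\in\Gamma$ such that
\begin{equation}\label{eq:greedy}
P_{\gamma_{k-1}}(z_k)\ge\tau\sup_{z\in\Gamma}P_{\gamma_{k-1}}(z)>0,\qquad
\gamma_k=\{z_1,\dots,z_k\}.
\end{equation}
Pivoted Cholesky is the case $\tau=1$. The number $n$ is limited by the
\emph{rank} $r=\dim\spn u_L(I)\le\infty$. Write the orthogonal projection of
$u_L(z)$ onto $\spn u_L(\gamma_n)$ as $\sum_jc_j(z)u_L(z_j)$. For $u_H$ with
values in any Banach space $\mathbb V_H$, the bifidelity approximation is
\[
u_B(z)=(\cI_nu_H)(z)=\sum_{j=1}^nc_j(z)\,u_H(z_j).
\]
The Lebesgue constant is $\Lambda_n=\max_I\sum_j|c_j|$, and the low-fidelity
residual is $\sigma_n=\max_IP_{\gamma_n}$.

\subsubsection{Error estimate}

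Let $J(\zeta)=(\zeta+\zeta^{-1})/2$. For $\rho>1$ let
$E_\rho=J(\{1/\rho\le|\zeta|\le1\})$ be the closed Bernstein ellipse, and put
$\|u\|_\rho=\max_{E_\rho}\|u\|$. Real spaces are complexified when needed. Our
only assumption on the low-fidelity model is the following.
\begin{itemize}
\item[(L)] $u_L(z)=A(z)^{-1}b$, where $A(z)=A_0+zA_1$ is a bounded invertible
operator from $\mathbb V_L$ to a Banach space and $\|A(z)^{-1}A_0\|\le\kappa$,
for all $z\in E_R$.
\end{itemize}
This holds for some $R>1$ and $\kappa\ge1$ whenever $A(z)$ is invertible on $I$.
Neither symmetry nor coercivity is required, and $u_L$ may be a whole discrete
trajectory of an evolution equation.

\begin{thm}\label{thm:main}
For each $R>1$ there are $c_R,C_R>0$ with the following property. Assume
\textup{(L)} and \eqref{eq:greedy}, and assume that every point of $[0,\pi]$ is
within $c_R/n$ of $\arccos\Gamma$. For $\rho>1$ put
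\[
K_n=\Big(\frac{2\kappa n}{\tau}\Big)^{C_R\log(2\kappa/\tau)},\qquad
q=\frac{R+\rho}{1+R\rho}<1,\qquad
\varepsilon_n=\frac{K_n\,q^n}{(1-\rho^{-2})^2}.
\]
Then $\Lambda_n\le K_n$, and every $u_H$ that is holomorphic near $E_\rho$
satisfies
\begin{equation}\label{eq:main}
\max_{z\in I}\|u_H(z)-u_B(z)\|\le\varepsilon_n\|u_H\|_\rho .
\end{equation}
If $\rho\le R$, then for every bounded linear $\cT:\mathbb V_L\to\mathbb V_H$,
\begin{equation}\label{eq:product}
\max_{z\in I}\|u_H(z)-u_B(z)\|\le\|\cT\|\,\sigma_n
+\varepsilon_n\|u_H-\cT u_L\|_\rho .
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app}. The factor $K_n$ is polynomial in $n$, and
does not involve the dimension of $\mathbb V_L$ or the eigenvalues of the
Gramian. Estimate \eqref{eq:main} covers an arbitrarily wrong low-fidelity model.
Estimate \eqref{eq:product} shows the benefit of a good one: the discrepancy is
multiplied by an exponentially small factor. The condition on $\Gamma$ is mild.
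An interval of length $c_R/n$ in $\arccos z$ has length at least of order $n^{-2}$
in $z$, so $O(n^2\log(n/\delta))$ independent uniform samples suffice with
probability $1-\delta$.

The next theorem shows that the rate and the hypotheses cannot be improved. With
several parameters, the algorithm is the same with $I$ replaced by $I^d$.

\begin{thm}\label{thm:neg}
Let $\tau=1$, and let $\Gamma$ be the whole parameter domain.
\begin{itemize}
\item[(a)] For all $R,\rho>1$, the number $q$ in \eqref{eq:main} cannot be
replaced by a smaller one.
\item[(b)] There is a diffusion problem with two affine parameters, with exact
solution $u_H$ and linear finite element solution $u_L$ of mesh size $h$, such
that for every $n$ and every choice of nodes
\[
\max_{I^2}\|u_H-u_L\|_{L^2}\le Ch^2,\qquad
\max_{I^2}\|u_H-u_B\|_{L^2}\ge ch^2 .
\]
If the second parameter is fixed at $0$, the error at $n=r$ is at most
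$Ce^{-c/h}$.
\item[(c)] For every $m\ge2$, the error is at least $(3/2)^{m-1}$ in each of two
cases. In the first, there is one parameter, $u_L$ is a polynomial, $u_H\equiv1$
and $n=m-1$. In the second, $u_L$ solves a linear system with two affine
parameters $(z,z')$ that is well posed uniformly in $m$, $u_H=(1+z')/2$ and
$n=3m-1$.
\end{itemize}
\end{thm}

The examples are given in Section~\ref{sec:ex}. We now turn to BiPhIK, with real
models and with $\mathbb V_H$ the bounded functions on $D$ under the supremum
norm.

\begin{thm}\label{thm:phik}
In the setting of \eqref{eq:main}, assume that $\mathbf C_H$ is invertible. Let
$U=\max(\|u_H\|_\rho,\|\bm y\|_\infty)$ and
$\chi=1+NU^2\|\mathbf C_H^{-1}\|_2$. If $48\chi\varepsilon_n\le1$, then, with an
absolute constant $C$,
\[
\|\hat y_H-\hat y_B\|_\infty\le C\chi^{3/2}U\varepsilon_n,\qquad
\|\hat s_H^2-\hat s_B^2\|_\infty\le C\chi^{3/2}U^2\varepsilon_n .
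\]
If also $\|\mathcal Lu_H(z_j)-g\|\le\epsilon$ at the $n$ nodes, for a possibly
unbounded linear operator $\mathcal L$, then
$\|\mathcal L\hat y_B-g\|\le7\chi^{1/2}K_n(\epsilon+R^{-n}\|g\|)$.
\end{thm}

\begin{proof}
By \eqref{eq:main}, $|\mu_H-\mu_B|\le U\varepsilon_n$ and
$|k_H-k_B|\le24U^2\varepsilon_n$. Hence
$\|\mathbf C_B^{-1}\|_2\le2\|\mathbf C_H^{-1}\|_2$. Let
$\bm a=\mathbf C^{-1}\bm c(\bm x)$. Since
$\bm a_H^\top\mathbf C_H\bm a_H\le k_H(\bm x,\bm x)\le8U^2$, we have
$N\|\bm a_H\|_2^2\le8\chi$. The identity
\[
\bm a_B-\bm a_H=\mathbf C_B^{-1}\big[\bm c_B-\bm c_H-(\mathbf C_B-\mathbf C_H)\bm a_H\big]
\]
gives $\sqrt N\|\bm a_B-\bm a_H\|_2\le C\chi^{3/2}\varepsilon_n$. Inserting these
bounds in \eqref{eq:krig} proves the first two claims.

Applying \eqref{eq:main} to the constant $1$ and letting $\rho\to\infty$ gives
$|1-\sum_jc_j|\le K_nR^{-n}$. Thus
$\|\mathcal Lu_B(z)-g\|\le K_n(\epsilon+R^{-n}\|g\|)$ for all $z$. Finally,
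$\hat y_B=\sum_{z\in\Gamma}\alpha_zu_B(z)$ with
\[
\alpha_z=\frac1M+\frac{(\bm u_B(z)-\bm\mu_B)^\top\mathbf C_B^{-1}(\bm y-\bm\mu_B)}{M-1},
\]
where $\bm u_B(z)$ lists the values at the observation points. These weights sum
to $1$, and Cauchy--Schwarz gives
$\sum|\alpha_z|\le1+[2(\bm y-\bm\mu_B)^\top\mathbf C_B^{-1}(\bm y-\bm\mu_B)]^{1/2}
\le7\chi^{1/2}$.
\end{proof}

Thus, if the rank allows it, $O(\log(\chi/\delta))$ high-fidelity runs reproduce
PhIK to accuracy $\delta$ relative to $U$.

The obstruction in Theorem~\ref{thm:neg}(b) can be removed by treating one
parameter at a time. Let $u_L$ be defined on $I^d$ and satisfy (L) in each
variable, uniformly in the others. As a function of the $i$th variable with values
in $L^2(I^{d-1};\mathbb V_L)$, it again satisfies (L). Suppose that each of these
$d$ models has rank at least $n$. Run the algorithm on each as in
Theorem~\ref{thm:main}, and let $\cI^i_k$ be the operator after $k$ steps, with
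$\cI^i_0=0$. Put $\Delta^i_k=\cI^i_{k+1}-\cI^i_k$ for $0\le k<n$.

\begin{thm}\label{thm:sparse}
The approximation
$u_B=\sum_{k_1+\dots+k_d<n}(\Delta^1_{k_1}\otimes\dots\otimes\Delta^d_{k_d})u_H$
uses $\binom{n+d-1}{d}$ high-fidelity runs. If $u_H$ is holomorphic near
$E_\rho^d$, then
\[
\max_{I^d}\|u_H-u_B\|\le\Big(\frac{2(n+1)K_n}{(1-\rho^{-2})^2}\Big)^d
q^n\max_{E_\rho^d}\|u_H\| .
\]
\end{thm}

\begin{proof}
This is the usual sparse-grid argument. The count follows because the nodes are
nested. Put $\Delta^i_n=\Id-\cI^i_n$, so that $\sum_{k=0}^n\Delta^i_k=\Id$. By
\eqref{eq:main}, $\max_I\|\Delta^i_ku\|\le2(1-\rho^{-2})^{-2}K_nq^k\|u\|_\rho$.
The error is a sum of at most $(n+1)^d$ tensor products with
$k_1+\dots+k_d\ge n$. Bound each of them one variable at a time.
\end{proof}

\section{Examples}\label{sec:ex}

All four examples are analytical. The first three prove Theorem~\ref{thm:neg}.

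\subsection{A diagonal model}

For $-1<\zeta<1$ let $\Pi_\zeta(z)=(1-\zeta^2)/(1-2z\zeta+\zeta^2)$, so that
$\Pi_\zeta(\cos\theta)$ is the Poisson kernel. Fix $0<s'<s<1/R$ and
$0<t<1/\rho$, and choose distinct $\zeta_1,\dots,\zeta_n\in[s',s]$. The model
$u_L=(\Pi_{\zeta_1},\dots,\Pi_{\zeta_n})$ has rank $n$ and satisfies (L) with
$\kappa=(1-J(R)/J(s))^{-1}$, which is independent of $n$. Take $u_H=\Pi_{-t}$.

The function $u_B$ is a linear combination of the $\Pi_{\zeta_i}$. Let
$F(\xi)=\prod_i(\xi-\zeta_i)/(1-\zeta_i\xi)$. By the Poisson formula,
\[
\max_I|u_H-u_B|\ge\Big|\frac1{2\pi}\int_0^{2\pi}(u_H-u_B)(\cos\theta)
F(e^{i\theta})\,d\theta\Big|=|F(-t)|\ge\Big(\frac{t+s'}{1+ts'}\Big)^n .
\]
The base tends to $q$ as $s'\to1/R$ and $t\to1/\rho$. This proves (a).

\subsection{Diffusion}

Consider $-\nabla\cdot((a_0+za_1)\nabla u)=f$ with $|a_1|\le\vartheta a_0$ and
$\vartheta<1$. In the energy inner product of $a_0$, every conforming Galerkin
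discretization has $\|A_0^{-1}A_1\|\le\vartheta$. So (L) holds whenever
$\vartheta J(R)<1$, with $\kappa=(1-\vartheta J(R))^{-1}$. Taking $\rho=R$ gives
$q=1/J(R)$. Hence the error is $O(\tilde\vartheta^{\,n})$ for every
$\tilde\vartheta>\vartheta$, uniformly in both meshes. If the Gramian is formed
in $L^2$ on a quasi-uniform coarse mesh of size $h$, the inverse inequality gives
$\kappa=O(1/h)$, so $K_n\le\exp(C\log^2(n/h))$ for small $h$.

For (b), consider $(au')'=0$ on $(0,2\pi)$ with $u(0)=0$ and $(au')(2\pi)=1$,
where
\[
a(x;z,z')=1+\tfrac13(z\cos x+z'\sin x),\qquad(z,z')\in I^2 .
\]
Then $\partial_xu_H=1/a$. On a uniform mesh with at least three cells, the linear
finite element solution has the standard $L^2$ error $O(h^2)$. On the cell with
midpoint $x_i$, its derivative is the reciprocal of the cell average of $a$:
\[
\partial_xu_L=\big[1+\tfrac s3(z\cos x_i+z'\sin x_i)\big]^{-1},\qquad
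s=\frac{\sin(h/2)}{h/2}.
\]
Put $\alpha(s)=(1-s^2/9)^{-1/2}$. For a function $u$ of the parameters, let
\[
\mathcal Mu=\frac1{2\pi}\int_0^{2\pi}u(\cos\varphi,\sin\varphi)\,d\varphi
-\alpha(s)\,u(0,0).
\]
The mean of $(1+\frac s3\cos\varphi)^{-1}$ is $\alpha(s)$. Therefore
$\mathcal Mu_L=0$, while $\mathcal Mu_H$ is the function
$(\alpha(1)-\alpha(s))x$. For any nodes and any inner product, $u_B$ is a fixed
linear image of $u_L$, so $\mathcal Mu_B=0$. It follows that
\[
\max_{I^2}\|u_H-u_B\|_{L^2}\ge\frac{\alpha(1)-\alpha(s)}{1+\alpha(s)}
\|x\|_{L^2}\ge ch^2 .
\]
On the segment $z'=0$, the rank is the number of distinct values of $\cos x_i$,
which lies between $\pi/h$ and $2\pi/h$. Theorem~\ref{thm:main} then gives the
error $Ce^{-c/h}$, with either Gramian. This proves (b). On $I^2$, the two models
used in Theorem~\ref{thm:sparse} have infinite rank, because
$\cos x_1\sin x_1\ne0$. That method therefore converges with the coarse mesh held
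fixed.

\subsection{Exponential growth of the error}

We embed a matrix of Kahan's type \cite{Kahan} in a parametric model. In
$\mathbb R^m$ let $k_j=2^{-j}e_j-\frac12\sum_{i<j}2^{-i}e_i$. Let $h_1,\dots,h_m$
be the Hermite--Fej\'er basis at the Chebyshev zeros $x_1,\dots,x_m$. These
polynomials have degree less than $2m$, are nonnegative on $I$, sum to $1$, and
satisfy $h_j(x_i)=\delta_{ij}$. Put $k(z)=\sum_jh_j(z)k_j$.

First take $u_L=k$. The squared distance of $k_j$ from
$\spn\{e_1,\dots,e_{i-1}\}$ is $4^{-i}$ for $j=i$, and at most
$\frac7{12}4^{-i}$ otherwise. By convexity, the algorithm selects the snapshots
$k_1,k_2,\dots$ in this order. After $m-1$ steps, the coefficients at $z=x_m$
satisfy $c_i=-\frac12(1-\sum_{i<j<m}c_j)$. Hence
\begin{equation}\label{eq:kahan}
1-\sum_{i<m}c_i=(3/2)^{m-1},
\end{equation}
which is the error for $u_H\equiv1$.

Next let $p(z)=((z/4)^i)_{0\le i<2m}$, and define the matrix $G$ by
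$Gp(z)=\epsilon k(z)$. Let $u_L=(v,y)\in\mathbb R^{2m}\times\mathbb R^m$ solve
\[
(2+z')v_0=1,\qquad v_i=\tfrac14zv_{i-1}\quad(0<i<2m),\qquad y=(1+z')Gv .
\]
For small $\epsilon>0$ we have $\|G\|\le1$. The system matrix and its inverse are
then bounded for complex $|z|,|z'|\le3/2$, uniformly in $m$. With $t=1+z'$, the
solution is $u_L=(p(z),\,t\epsilon k(z))/(1+t)$.

By compactness, there is $\varrho>0$ such that $\max_I\dist(p,V)\ge\varrho$ for
every proper subspace $V\subset\mathbb R^{2m}$. Take
$\epsilon\max_I\|k\|\le\varrho$. Then
\[
\dist(u_L,V\times\{0\})^2\le\frac{1+t^2}{(1+t)^2}\max_I\dist(p,V)^2 ,
\]
so the first $2m$ nodes have $t=0$. After that, the residual is
$t\epsilon k(z)/(1+t)$. The next $m-1$ nodes therefore have $z'=1$ and repeat the
selection above. The function $u_H=(1+z')/2$ is $0$ on the first group of nodes
and $1$ on the second, so its error at $(x_m,1)$ is \eqref{eq:kahan}. This
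proves (c).

\subsection{Active learning with the Gaussian kernel}

Theorem~\ref{thm:main} also applies to the adaptive sampling rule used in
\cite{YZL}. Consider zero-mean Kriging on $I$ with the fixed kernel
$e^{-(x-x')^2/(2l^2)}$, and place each observation at a maximum of $\hat s$. Then
every $y$ holomorphic near $E_\rho$ satisfies
\[
\limsup_{N\to\infty}\ \max_I|y-\hat y|^{1/N}\le1/\rho .
\]
This is the rate of Chebyshev interpolation, so there is no Runge phenomenon even
outside the native space of the kernel.

To see this, let $Be_k=e_{k+1}/(l\sqrt{k+1})$ on $\ell^2$. The model
$u_L(x)=(\Id-xB)^{-1}e_0$ satisfies (L) for every $R$. With
$v(x)=e^{-x^2/(2l^2)}$, the kernel equals $v(x)v(x')\langle u_L(x),u_L(x')\rangle$.
Hence $\hat s=vP_{\gamma_N}$ and $\hat y=v\,\cI_N(y/v)$, and \eqref{eq:greedy}
holds with $\tau=v(1)$. Apply \eqref{eq:main} to $y/v$ and let $R\to\infty$.

\section{Conclusion}

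For a linear low-fidelity model with one affine parameter, the bifidelity method
is polynomially stable and exponentially convergent, whatever the discrepancy
between the models. Its accuracy is limited by the rank of the low-fidelity model
rather than by that model's error, and the same holds for BiPhIK. For the
unmodified algorithm with two parameters, or with a nonlinear low-fidelity model,
no such general statement is true.

The results assume exact arithmetic, and we have not optimized the exponent in
$K_n$. The low-fidelity solvers in the two differential equation examples of
\cite{YZL} are nonlinear, so they are not covered. Two questions remain: which
nonlinear low-fidelity models share the property \eqref{eq:main}, and how the
hyperparameter optimization in the CoKriging variant of \cite{YZL} responds to the
bifidelity error.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app}

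Here $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $R$.
Inner products are linear in the first argument. Put $B=-A_0^{-1}A_1$ and
$f=A_0^{-1}b$. Then $u_L(z)=(\Id-zB)^{-1}f$ and $\|(\Id-zB)^{-1}\|\le\kappa$ on
$E_R$. Cauchy's estimate at $z=0$ gives $\|B\|\le C\kappa$. We write
$\omega_Z(z)=\prod_{x\in Z}(z-x)$.

We need four lemmas. The first three give stability, and the fourth converts it
into convergence.

\begin{lem}\label{lem:rat}
There is $R_0>1$, depending only on $R$, with the following property. To each
finite $Z\subset I$ with linearly independent snapshots $u_L(Z)$ one can assign a
number $a_Z\ge0$ and a polynomial $p_Z$ of degree at most $|Z|$ without zeros in
$E_{R_0}$, with $p_\emptyset=1$, such that the following hold on $I$.
\begin{itemize}
\item[(a)] With $w_Z=\omega_Z/p_Z$, we have
$c\kappa^{-4}a_Z|w_Z|\le P_Z\le Ca_Z|w_Z|$.
\item[(b)] If $Z'\subset Z$ and $|Z\setminus Z'|=1$, then $|p_Z|\asymp|p_{Z'}|$.
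\item[(c)] If $Z'\subset Z$, then $|p_Z/p_{Z'}|\asymp|p|$ for a polynomial $p$ of
degree at most $|Z\setminus Z'|$ without zeros in $E_{R_0}$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: an equivalent coercive problem.}
The map $\zeta\mapsto2\zeta/(1+\zeta^2)$ sends the unit disk conformally onto
$\mathbb C\setminus\{t\in\mathbb R:|t|\ge1\}$. A nonzero $t$ in the spectrum of
$B$ has $1/t\notin E_R$. By the holomorphic functional calculus,
$B=2X(\Id+X^2)^{-1}$ for an operator $X$ with spectral radius less than $1/R$.
Put $S=(\Id+X^2)(\Id-X^2)^{-1}$, $g=Sf$, and
\[
\cA(z)=S(\Id-zB)=(\Id-X^2)^{-1}(\Id-2zX+X^2)=:\cA_0+z\cA_1 .
\]
Then $\cA(z)u_L(z)=g$, and
\begin{equation}\label{eq:poisson}
\cA(\cos\theta)^{-1}=\sum_{k\in\mathbb Z}X^{|k|}e^{ik\theta}
=\frac12\sum_\pm(\Id+e^{\pm i\theta}X)(\Id-e^{\pm i\theta}X)^{-1}.
\end{equation}
So the Laurent coefficients of $(\Id-J(\xi)B)^{-1}$ are $SX^{|k|}$, and
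$\|SX^k\|\le\kappa R^{-k}$ for $k\ge0$. Since $S^{-1}=S(\Id-B^2)$, we get
$\|X^k\|\le C\kappa^4R^{-k}$. Following \cite{Rota}, define a Hilbert norm by
$|v|^2=\sum_{k\ge0}R^k\|X^kv\|^2$, with inner product $(\cdot,\cdot)$. Then
\[
\|v\|\le|v|\le C\kappa^4\|v\|,\qquad |Xv|\le R^{-1/2}|v| .
\]
In the rest of this proof, norms and orthogonality refer to $|\cdot|$. We have
$|\cA_0|,|\cA_1|\le C$. For $Y=e^{\pm i\theta}X$ and $v=(\Id-Y)y$,
\[
\re((\Id+Y)y,v)=|y|^2-|Yy|^2\ge c|v|^2 .
\]
By \eqref{eq:poisson}, $\cA(z)^{-1}$ is bounded and coercive on $I$, and hence so
is $\cA(z)$. Consequently there is $R_0=R_0(R)>1$ such that
$\re(\cA(z)v,v)\ge c|v|^2$ for all $z\in E_{R_0}$.

\emph{Step 2: determinants.}
For a finite-dimensional subspace $V$, let $p_V(z)$ be the determinant of the
compression of $\cA(z)$ to $V$. It has degree at most $\dim V$ and no zeros in
$E_{R_0}$. Let $G_V(z)$ be the Galerkin projection onto $V$, defined by
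$\cA(z)(v-G_V(z)v)\perp V$. Coercivity gives $|G_V(z)|\le C$. If $V'\subset V$,
then $p_V/p_{V'}$ is the determinant of the Schur complement, which is the form
\[
\Sigma_z(v,v')=\big(\cA(z)(v-G_{V'}(z)v),v'\big)\quad\text{on }V\ominus V'.
\]
This form is bounded by $C$, and $\re\Sigma_z(v,v)\ge c|v-G_{V'}v|^2\ge c|v|^2$.
Thus
\begin{equation}\label{eq:codim}
|p_V|\asymp|p_{V'}|\quad\text{if }\dim V-\dim V'\le1 .
\end{equation}
Set $V_Z=\spn u_L(Z)$ and $p_Z=p_{V_Z}$. This proves (b).

\emph{Step 3: residuals lie on a line.}
For $x\in Z$ we have $\cA(z)u_L(x)=g+(z-x)\cA_1u_L(x)$. So for all $z$, the space
$\cA(z)V_Z$ lies in $Y_Z=\spn\{g\}+\cA_1V_Z$, which has dimension at most $|Z|+1$.
By coercivity, $\cA_0V_Z$ and $V_Z^\perp$ are complementary. Hence
$N_Z=Y_Z\cap V_Z^\perp$ has dimension at most one.

The residual $g-\cA(z)G_{V_Z}(z)u_L(z)$ lies in $N_Z$ and vanishes for $z\in Z$.
By Cramer's rule, its product with $p_Z$ is a polynomial of degree at most $|Z|$.
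Its norm is therefore $a_Z|w_Z(z)|$ for a constant $a_Z$. By C\'ea's lemma, this
is comparable to the distance from $u_L(z)$ to $V_Z$. Returning to the original
norm gives (a).

For (c), let $H=V_Z\cap V_{Z'}^\perp\cap N_{Z'}^\perp$ and $V=V_{Z'}\oplus H$. By
\eqref{eq:codim}, $|p_Z|\asymp|p_V|$. Let $\Pi$ be the projection onto
$V_{Z'}^\perp$ along $\cA_0V_{Z'}$. It maps $Y_{Z'}$ into $N_{Z'}$. With
$G=G_{V_{Z'}}(z)$, we obtain
\[
\cA(z)(v-Gv)=\Pi\cA(z)v-\Pi\cA(z)Gv\in\Pi\cA(z)v+N_{Z'} .
\]
So for $v,v'\in H$ the Schur complement equals $(\Pi\cA(z)v,v')$, which is affine
in $z$. Therefore $p=p_V/p_{Z'}$ is a polynomial of degree at most $\dim H$, and
it has no zeros in $E_{R_0}$.
\end{proof}

From now on, $w_k=w_{\gamma_k}$ and $\theta_k=\arccos z_k$.

\begin{lem}\label{lem:leja}
If $c_R$ is small enough, there is $\beta$ with $1\le\beta\le C\log(2\kappa/\tau)$
such that
\[
|w_{k-1}(z_k)|\ge e^{-\beta}\max_I|w_{k-1}|\quad(1\le k\le n),\qquad
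|z_i-z_k|\ge ce^{-2\beta}n^{-2}\quad(i\ne k).
\]
\end{lem}

\begin{proof}
The function $w_k(J(\zeta))$ has $k\le n$ poles in the unit disk, all in
$|\zeta|\le1/R_0$. Multiply it by the Blaschke product with these zeros. Each
factor has modulus at least $1-C(1-|\zeta|)$. The maximum principle and the
symmetry $\zeta\mapsto1/\zeta$ give $|w_k(J(\zeta))|\le C\max_I|w_k|$ for
$||\zeta|-1|\le c/n$. By Cauchy's estimate,
\[
\Big|\frac d{d\theta}w_k(\cos\theta)\Big|\le Cn\max_I|w_k| .
\]
For small $c_R$ this yields $\sup_\Gamma|w_k|\ge\frac12\max_I|w_k|$. The first
claim now follows from \eqref{eq:greedy} and Lemma~\ref{lem:rat}(a). For $i<k$ we
have $w_{k-1}(z_i)=0$, so $|\theta_i-\theta_k|\ge ce^{-\beta}/n$. Finally,
$|z_i-z_k|\ge c|\theta_i-\theta_k|^2$.
\end{proof}

Let $\Theta_k=\{\pm\theta_k\}+2\pi\mathbb Z$ and $\Theta=\bigcup_{k\le n}\Theta_k$.
For real $t$ define
\[
W_k(t)=\log|w_k(\cos t)|,\qquad D_k=\max W_k-W_k\ge0,\qquad
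\lambda(t)=\log\frac{4\pi}{\dist(t,\Theta)}\ge1 .
\]
Then $W_0=0$, and $D_{k-1}\le\beta$ on $\Theta_k$ by Lemma~\ref{lem:leja}. Each
period contains at most $2n$ points of $\Theta$, so the mean of $\lambda$ is at
most $C\log2n$.

\begin{lem}\label{lem:key}
For $\theta\notin\Theta$, we have $D_n(\theta)\le C\beta(\lambda(\theta)+\log2n)$.
\end{lem}

\begin{proof}
Write the Fourier series of $D_k$ as $m_k+\sum_{l\ge1}d_l(k)\cos lt$, and put
$m=\max_{k\le n}m_k$. Since $D_k\ge0$, we have $|d_l(k)|\le2m_k$. Steps 1--3 show
that $D_k\le C(\beta\lambda+m)$, and Step 4 bounds $m$.

\emph{Step 1: consecutive nodes visit every interval.}
Fix $0\le j\le k\le n$. Sums over $i$ run over $j<i\le k$. For $0<|\zeta|\le1$,
\[
\log|\cos t-J(\zeta)|=\text{const}-2\sum_{l\ge1}\frac{\re\zeta^l}{l}\cos lt .
\]
Apply Lemma~\ref{lem:rat}(c) to $\gamma_j\subset\gamma_k$. Write the zeros of $p$
as $J(\zeta_i)$ with $|\zeta_i|\le1/R_0$, and add points $\zeta_i=0$ to have
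$k-j$ in all. These points depend on $j$ and $k$. Then $W_k=W_j+W_{jk}$, where
\begin{equation}\label{eq:window}
W_{jk}(t)=\sum_i\log|\cos t-z_i|+\psi(t)+O(1),\qquad|\psi''|\le C(k-j),
\end{equation}
with $\psi(t)=-\log|p(\cos t)|$. Taking Fourier coefficients gives
\begin{equation}\label{eq:fourier}
d_l(k)-d_l(j)=\frac2l\sum_i\big(\cos l\theta_i-\re\zeta_i^l\big)+O(1).
\end{equation}
For a smooth even function $\varphi=\sum_{l\ge0}\varphi_l\cos lt$, let
$\varphi[\zeta]=\sum_l\varphi_l\re\zeta^l$ be its harmonic extension. By Harnack's
inequality,
\begin{equation}\label{eq:harnack}
\varphi[\zeta_i]\ge c\varphi_0\quad\text{if }\varphi\ge0 .
\end{equation}
By \eqref{eq:fourier},
$|\sum_i(\varphi(\theta_i)-\varphi[\zeta_i])|\le C(m+1)\sum_ll|\varphi_l|$.
Given an interval $Y$ of length $\delta\le1$, take $0\le\varphi\le2$ to be the
even periodization of a fixed smooth bump translated into $Y$, with
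$\varphi_0\ge c\delta$. We obtain
\begin{equation}\label{eq:count}
\#\{i:\ j<i\le k,\ \Theta_i\cap Y\ne\emptyset\}\ge c\delta(k-j)-C_\delta(m+1),
\end{equation}
where $c$ does not depend on $\delta$.

\emph{Step 2: approximate concavity while no node arrives.}
Fix $\theta\notin\Theta$. For $0<a,b\le2\pi$ define
\[
\cF_{a,b}W=\frac b{a+b}W(\theta-a)+\frac a{a+b}W(\theta+b)-W(\theta),\qquad
Y_{a,b}=(\theta-0.9a,\ \theta+0.9b).
\]
The value $-\infty$ is allowed. We claim that
\begin{equation}\label{eq:quiet}
\cF_{a,b}W_{jk}\le C+Cm\,ab\quad\text{if }\Theta_i\cap Y_{a,b}=\emptyset
\text{ for all }j<i\le k .
\end{equation}
For $s>0$,
\begin{equation}\label{eq:one}
\cF_{a,b}\log|\cdot-\theta-s|
=\frac b{a+b}\log\Big(1+\frac as\Big)+\frac a{a+b}\log\Big|1-\frac bs\Big| .
\end{equation}
We use $\log(1+x)\le x-\frac{x^2}{2(1+x)^2}$ for $x\ge0$, and
$\log|1-y|\le-y-\frac{y^2}2$ for $0\le y\le\frac{10}9$. For $s\ge0.9b$ they bound
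\eqref{eq:one} by $-ab/(2(s+a)^2)$. By symmetry, every $x\notin Y_{a,b}$ satisfies
\begin{equation}\label{eq:conc}
\cF_{a,b}\log|\cdot-x|\le-\frac{ab}{2(|x-\theta|+a+b)^2}.
\end{equation}
By Euler's product for the sine, $\cF_{a,b}\log|\cos(\cdot)-z_i|$ is the sum of
$\cF_{a,b}\log|\cdot-x|$ over $x\in\Theta_i$, counted twice if $z_i=\pm1$. Also
$|\cF_{a,b}\psi|\le C(k-j)ab$.

If $a+b\le\delta$, apply \eqref{eq:count} to $Y=(\theta,\theta+\delta)$. With
\eqref{eq:window} and \eqref{eq:conc}, this gives
\[
\cF_{a,b}W_{jk}\le C+ab\Big[C(k-j)-\frac{c\delta(k-j)-C_\delta(m+1)}{8\delta^2}\Big].
\]
Fix $\delta=\delta(R)$ so small that the coefficient of $k-j$ is negative. Then
\eqref{eq:quiet} follows. If $a+b>\delta$, apply \eqref{eq:count} to a subinterval
of $Y_{a,b}$ of length $0.9\delta$. It gives $k-j\le C(m+1)$, and
\eqref{eq:quiet} follows again.

\emph{Step 3: switching endpoints.}
We claim that for all $k\le n$ and $0<a,b\le2\pi$,
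\begin{equation}\label{eq:semi}
\cF_{a,b}W_k\le C\beta\lambda(\theta)+Cm\,ab .
\end{equation}
Let $j\le k$ be the last index for which $\Theta_j$ meets $Y_{a,b}$. If there is
none, \eqref{eq:quiet} applies directly. Otherwise, if $\Theta_j\cap Y_{a,b}$ has
a point to the left of $\theta$, let $a'$ be the distance to the nearest one. If
it has none, let $a'=a$. Define $b'$ in the same way on the right. Then
$a'b'\le0.9ab$. We split $W_k=W_{j-1}+W_{j-1,j}+W_{jk}$.

For the first term, write
\[
\cF_{a,b}W_{j-1}=D_{j-1}(\theta)-\frac b{a+b}D_{j-1}(\theta-a)
-\frac a{a+b}D_{j-1}(\theta+b).
\]
An endpoint that moves lands in $\Theta_j$, where $D_{j-1}\le\beta$. If an
endpoint does not move, its weight decreases. Since $D_{j-1}\ge0$, we get
$\cF_{a,b}W_{j-1}\le\cF_{a',b'}W_{j-1}+\beta$.

For the second term, the points of $\Theta_j$ outside $Y_{a,b}$ contribute at
most $0$. At most four lie inside, with multiplicity. For $b'\le s<0.9b$,
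expression \eqref{eq:one} is at most
\[
\frac b{a+b}\log\frac{a+b}b+\log\frac bs\le1+\log\frac b{b'},
\]
and points on the left are treated in the same way. The third term is covered by
\eqref{eq:quiet}. Together,
\[
\cF_{a,b}W_k\le\cF_{a',b'}W_{j-1}+C\beta+C\log\frac{ab}{a'b'}+Cm\,ab .
\]
Iterate this inequality. Whenever $a$ or $b$ changes, its new value is at least
$\dist(\theta,\Theta)$. So the logarithms sum to at most $2\lambda(\theta)$, and
there are at most $C\lambda(\theta)$ iterations. The products $ab$ decrease
geometrically. This proves \eqref{eq:semi}.

Now take $a+b=2\pi$, so that $W_k$ has the same value at both endpoints. We obtain
\begin{equation}\label{eq:lip}
D_k(\theta)\le D_k(t)+C\beta\lambda(\theta)+C_1m|\theta-t|
\qquad(t\in\mathbb R,\ \theta\notin\Theta).
\end{equation}
Choosing $t$ to be the nearest zero of $D_k$ gives $D_k\le C(\beta\lambda+m)$.

\emph{Step 4: the energy estimate.}
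It remains to prove $m\le C\beta\log2n$. Let $Q\ge2$ be an integer, and suppose
that $m>Q^4\beta\log2n$. We derive a contradiction for large $Q=Q(R)$. The
constants below do not depend on $Q$.

The function $\underline D_k(\theta)=\inf_t(D_k(t)+C_1m|\theta-t|)$ is even,
periodic and $C_1m$-Lipschitz, with minimum $0$. By \eqref{eq:lip},
$0\le D_k-\underline D_k\le C\beta\lambda$, so this difference has mean at most
$CmQ^{-4}$. Let $\tilde D_k$ be the Fourier partial sum of $D_k$ of order $Q$.
Parseval's identity for $\underline D_k'$, and Cauchy--Schwarz for the tail, give
\begin{equation}\label{eq:sob}
\sum_{l\le Q}l^2d_l(k)^2\le Cm^2,\qquad
\|\tilde D_k-\underline D_k\|_\infty\le\eta:=C_2mQ^{-1/2}.
\end{equation}
Note that $\beta+Q^3\le C\eta$. In particular,
\begin{equation}\label{eq:min}
|\min\tilde D_k|\le\eta,\qquad\tilde D_{i-1}(\theta_i)\le\beta+\eta\le C\eta .
\end{equation}
Define the energy $\cE_k=\sum_{l\le Q}l\,d_l(k)^2$. If $0\le k-j\le Q$, then
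$|d_l(k)-d_l(j)|\le CQ$ by \eqref{eq:fourier}. So $\tilde D_k-\tilde D_j$ is
within $CQ^2$ of a constant, and \eqref{eq:min} controls that constant. Thus
\begin{equation}\label{eq:short}
\|\tilde D_k-\tilde D_j\|_\infty\le C\eta,\qquad
\cE_k^{1/2}\le\cE_j^{1/2}+CQ^2\qquad(0\le k-j\le Q).
\end{equation}

Let $k=j+Q\le n$. Expanding the squares and using \eqref{eq:fourier},
\[
\cE_k-\cE_j\le4\sum_i\big(\tilde D_j(\theta_i)-\tilde D_j[\zeta_i]\big)
+C\sum_{l\le Q}l|d_l(j)|+CQ^4 .
\]
By \eqref{eq:min} and \eqref{eq:short}, $\tilde D_j(\theta_i)\le C\eta$. Applying
\eqref{eq:harnack} to $\tilde D_j+\eta$ gives $\tilde D_j[\zeta_i]\ge cm_j-\eta$.
By \eqref{eq:sob}, the last two terms are at most $CQ\eta$. Hence
\[
\cE_{j+Q}-\cE_j\le Q(C\eta-cm_j).
\]
The energy can therefore increase over these $Q$ steps only if $m_j\le C\eta$. In
that case, use $|d_l(j)|\le2m_j$ for $l\le Q^{1/3}$ and \eqref{eq:sob} for larger
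$l$, to get
\[
\cE_j\le4Q^{2/3}m_j^2+Cm^2Q^{-1/3}\le Cm^2Q^{-1/3}.
\]
With \eqref{eq:short}, this shows that
$\cE_{j+Q}\le\max(\cE_j,Cm^2Q^{-1/3})$ in all cases. Since $\cE_0=0$, induction
over the multiples of $Q$, and \eqref{eq:short} between them, give
$\cE_k\le Cm^2Q^{-1/3}$ for all $k\le n$. Evaluating $\tilde D_k$ at its minimum,
\[
m_k\le\eta+\sum_{l\le Q}|d_l(k)|\le\eta+C(\cE_k\log Q)^{1/2}
\le Cm\,Q^{-1/6}(\log Q)^{1/2}.
\]
For large $Q$ this contradicts $m=\max_km_k>0$.
\end{proof}

For the last lemma, fix $z_0\in I\setminus\gamma_n$, and put $\nu_0=1$ and
$\nu_j=-c_j(z_0)$. The bifidelity error at $z_0$ is $\sum_{j=0}^n\nu_ju_H(z_j)$.
The Cauchy transform of this functional is
\[
\phi(w)=\sum_{j=0}^n\frac{\nu_j}{w-z_j}=\frac{\pi_n(w)}{(w-z_0)\,\omega_{\gamma_n}(w)},
\]
where $\pi_n$ is a nonzero polynomial of degree at most $n$. Write its zeros as
$J(\xi_i)$ with $|\xi_i|\le1$, and add points $\xi_i=0$ to have $n$ in all.

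\begin{lem}\label{lem:zeros}
$\prod_{i=1}^n\max(1,R|\xi_i|)\le(2\kappa)^C$.
\end{lem}

\begin{proof}
Let $e=\sum_j\nu_ju_L(z_j)$ and $\mathcal R(w)=B(\Id-wB)^{-1}$. The resolvent
identity $u_L(w)-u_L(z_j)=(w-z_j)\mathcal R(w)u_L(z_j)$ gives
\[
\mathcal R(w)e=\phi(w)u_L(w)-\sum_{j=0}^n\frac{\nu_ju_L(z_j)}{w-z_j}.
\]
Suppose that $e\ne0$. In the original inner product, $e$ is orthogonal to
$u_L(z_1),\dots,u_L(z_n)$, and $\langle u_L(z_0),e\rangle=\|e\|^2$. Taking the
inner product with $e$ therefore gives
\begin{equation}\label{eq:identity}
\pi_n(w)\cdot\frac{\langle u_L(w),e\rangle}{\|e\|^2\,\omega_{\gamma_n}(w)}
=1+(w-z_0)\frac{\langle\mathcal R(w)e,e\rangle}{\|e\|^2}=:F(w).
\end{equation}
The second factor on the left is holomorphic on $E_R$, since its numerator
vanishes at the nodes. So each zero of $\pi_n$ in $E_R$ is a zero of $F$, with at
least the same multiplicity. Moreover, $F(z_0)=1$ and $|F|\le C\kappa^2$ on $E_R$.

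Let $\mathcal G$ be the Green function of the interior of $E_R$. Jensen's
inequality gives
\[
\sum_{|\xi_i|>1/R}\mathcal G(J(\xi_i),z_0)\le\log(C\kappa^2).
\]
We have $\mathcal G\ge c$ on $I\times I$. The minimum principle in
$E_R\setminus I$ then yields $\mathcal G(J(\xi),z_0)\ge c\log(R|\xi|)$ for
$1/R<|\xi|\le1$, and the claim follows.

Suppose that $e=0$. Applying $\prod_{j=0}^n(\Id-z_jB)$ gives $\pi^*(B)f=0$, where
$\pi^*(t)=t^n\pi_n(1/t)$. If $\pi_n(w)=0$ for some $w\in E_R$, we can cancel the
invertible factor $\Id-wB$. Then a nonzero polynomial in $B$ of degree less than
$n$ annihilates $f$. This is impossible, because the $n$ independent vectors
$\prod_{j=1}^n(\Id-z_jB)\,u_L(z_i)$, $1\le i\le n$, lie in
$\spn\{f,\dots,B^{n-1}f\}$. So in this case all $|\xi_i|<1/R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Stability.} Fix $i$, and let $Z=\gamma_n\setminus\{z_i\}$. Let $\Pi$ be the
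orthogonal projection onto $u_L(Z)^\perp$ in the original inner product. Then
$c_i(z)=\langle\Pi u_L(z),\Pi u_L(z_i)\rangle/\|\Pi u_L(z_i)\|^2$. By
Lemma~\ref{lem:rat}(a) and (b),
\[
|c_i(z)|\le\frac{P_Z(z)}{P_Z(z_i)}\le C\kappa^4\frac{|v(z)|}{|v(z_i)|},\qquad
v(z)=\frac{w_n(z)}{z-z_i}.
\]
Let $s=ce^{-2\beta}n^{-2}\le1$ be the separation in Lemma~\ref{lem:leja}, and put
$\delta=s/(2n)$. For $z\in I$ with $|z-z_i|\le\delta$ we have
$|v'/v|\le2n/s+Cn$, so $|v(z)|\asymp|v(z_i)|$. For all other $z\in I$ we have
$|v(z)|\le\delta^{-1}\max_I|w_n|$. Choose $\theta$ with
$|\cos\theta-z_i|=\delta$. Then $|v(z_i)|\ge c\delta^{-1}|w_n(\cos\theta)|$, and
therefore
\[
\max_I|v|\le Ce^{D_n(\theta)}|v(z_i)| .
\]
Since $\dist(\theta,\Theta)\ge\delta$, we have
$\lambda(\theta)\le C(\beta+\log2n)$. Lemma~\ref{lem:key} now gives
\begin{equation}\label{eq:leb}
\Lambda_n\le Cn\kappa^4\exp\big(C\beta(\beta+\log2n)\big)
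\le(2\kappa n/\tau)^{C\log(2\kappa/\tau)}.
\end{equation}

\emph{Convergence.} The error vanishes at the nodes. For
$z_0\in I\setminus\gamma_n$, set
\[
\Psi(\xi)=\frac{1-\xi^2}{2\xi}\,\phi(J(\xi))
=\sum_{j=0}^n\nu_j\frac{1-\xi^2}{1-2z_j\xi+\xi^2}.
\]
Cauchy's formula on $\partial E_\rho$, with the substitution $w=J(\xi)$, gives
\begin{equation}\label{eq:cauchy}
u_H(z_0)-u_B(z_0)=\frac1{2\pi i}\oint_{|\xi|=1/\rho}\Psi(\xi)\,u_H(J(\xi))\,\frac{d\xi}\xi .
\end{equation}
Each fraction in the sum defining $\Psi$ is the average of two rotations of
$(1+\xi)/(1-\xi)$, which belongs to the Hardy space $H^{1/2}$ of the disk. Hence
\[
\|\Psi\|_{H^{1/2}}\le C\Big(\sum_j|\nu_j|^{1/2}\Big)^2\le C(n+1)(1+\Lambda_n).
\]
The function $\Psi$ vanishes, with multiplicity, at all the $\xi_i$ in the open
disk, including those equal to $0$. Let $\mathcal B$ be the Blaschke product with
these zeros. Division by $\mathcal B$ preserves the $H^{1/2}$ quasi-norm, and
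every $F\in H^{1/2}$ satisfies $|F(\xi)|\le(1-|\xi|^2)^{-2}\|F\|_{H^{1/2}}$
\cite{Duren}. For $|\xi|=1/\rho$, Lemma~\ref{lem:zeros} gives
\[
|\mathcal B(\xi)|\le\prod_{i=1}^n\frac{\rho^{-1}+|\xi_i|}{1+\rho^{-1}|\xi_i|}
\le q^n\prod_{i=1}^n\max(1,R|\xi_i|)\le(2\kappa)^Cq^n .
\]
Here we used that $(\rho^{-1}+x)/(1+\rho^{-1}x)$ increases in $x$ and equals $q$
at $x=1/R$, while its ratio to $x$ decreases. Thus, on $|\xi|=1/\rho$,
\[
|\Psi|\le C(2\kappa)^C(n+1)(1+\Lambda_n)(1-\rho^{-2})^{-2}q^n .
\]
Together with \eqref{eq:leb} and \eqref{eq:cauchy}, this proves \eqref{eq:main}
for large enough $C_R$. Finally, \eqref{eq:product} follows from
\[
u_H-u_B=\cT(u_L-\cI_nu_L)+(\Id-\cI_n)(u_H-\cT u_L).\qedhere
\]
\end{proof}

\end{document}
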